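# Solvability and Domination in Pseudomonotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a closed convex set $K$ in a reflexive Banach space, a function $F:K\times K\to\mathbb R^m$ and closed convex cones $P(x)\ne\mathbb R^m$ with non-empty interior, we study the problem

$$\text{find }\bar x\in K\text{ such that }F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K.$$

We keep the convexity, semicontinuity and pseudomonotonicity hypotheses of Flores-Bazán and Flores-Bazán (2003), with lower semicontinuity taken in the weak topology. Their asymptotic condition is imposed only on certain sequences of points dominating a given $u\in K$. We prove that there is then a solution $\bar x$ which dominates $u$, that is, $F(u,\bar x)\in-P(u)$, although this relation need not be transitive. The problem is solvable if and only if the weakened condition holds for some $u$. When $K$ is finite-dimensional, or more generally weakly asymptotically compact, the solution set is non-empty and bounded if and only if the recession cone of the problem is trivial. Neither characterization requires their stronger pseudomonotonicity assumption. For $P(x)=\mathbb R^m_+$, semi-strict quasiconvexity may replace convexity.

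**Key words:** Vector equilibrium problem, Vector variational inequality, Domination property, Pseudomonotonicity, Recession cone

## 1. Introduction

Let $K$ be a non-empty closed convex subset of a real reflexive Banach space $X$, let $F:K\times K\to\mathbb R^m$, and let $P(x)\subset\mathbb R^m$ be an ordering cone depending on $x\in K$. The vector equilibrium problem asks for $\bar x\in K$ such that

$$F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K. \tag{1.1}$$

We write $E_W$ for its solution set, and we say that $x$ *dominates* $u$ if $F(u,x)\in-P(u)$.

For $X=\mathbb R^n$, the main existence theorem of Flores-Bazán and Flores-Bazán (2003), cited below as FF, is their Theorem 3.10. It gives $E_W\ne\emptyset$ under the hypotheses (H0) and (H1) recalled in Section 2, together with a condition $(*)$ on unbounded sequences. This condition is not necessary. To characterize solvability, and the non-emptiness and compactness of $E_W$, Theorems 3.11 and 3.14 of FF strengthen pseudomonotonicity to

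$$F(x,y)\notin-\operatorname{int}P(x)\ \Longrightarrow\ F(y,x)\in-P(y). \tag{1.2}$$

Under (1.2), every solution dominates every point of $K$. Theorem 3.13(b) of FF assumes instead that some point does so. Both assumptions fail already for the minimization of $(x^2,(x-1)^2)$ on the real line.

The recession method was extended to set-valued problems by Ansari and Flores-Bazán (2006), Lee and Bu (2006) and Zhong et al. (2011). Iusem and Lara (2019) obtained sufficient conditions through generalized asymptotic functions. Non-empty bounded solution sets were characterized for scalar problems by Daniilidis and Hadjisavvas (1999) and Flores-Bazán (2000), and for convex vector minimization by Deng (1998). For vector variational inequalities with a fixed cone, the closest results are those of Huang et al. (2014), Fan et al. (2015) and Hieu (2018), which use scalarization, and of Zhong et al. (2015), which use degree theory.

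The purpose of this paper is to weaken the hypothesis of the existence theorem of FF and to strengthen its conclusion. Under (H0) and (H1) we prove the following.

1. Fix $u\in K$. If $(*)$ holds for the sequences lying in a certain set $\Gamma(u)$ of points dominating $u$, then some solution dominates $u$. In particular, under the original assumptions of FF every point is dominated by a solution.
2. The problem is solvable if and only if this restricted condition holds for at least one $u$.
3. Suppose that $K$ satisfies the compactness condition (AC) of Section 2, which is automatic in $\mathbb R^n$. Then $E_W$ is non-empty and bounded if and only if the recession cone $R_1$ of FF is $\{0\}$. In that case every point is dominated by a solution.

Domination by solutions is classical in vector optimization (Borwein, 1983; Luc, 1989), where the proofs use transitivity. Ekeland-type principles for vector bifunctions obtain transitivity from a triangle inequality (Bianchi et al., 2007). Under (H1), even strict domination may have cycles. To our knowledge, statements 1 and 2 are new, and statement 3 was known only for particular classes of problems or under additional assumptions.

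The proofs use the truncation argument of FF, the partition of unity argument of Browder (1968), and the idea of following a connected branch from a reference point, which goes back to Leray and Schauder (1934). The new point is that this branch consists of points dominating the reference point.

Section 2 collects the facts we need. Section 3 contains the main results. Section 4 treats $P(x)=\mathbb R^m_+$ without convexity. Section 5 gives applications and examples marking the limits of the results.

## 2. Basic Facts and Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We put $]x,y[\,=\{(1-t)x+ty:0<t<1\}$ and $K_r=\{x\in K:\|x\|\le r\}$. The asymptotic cone of $A\subset X$ is

$$A^\infty=\{v\in X:\ \exists\,t_k\to0^+,\ \exists\,x_k\in A,\ t_kx_k\rightharpoonup v\}.$$

If $A$ is closed and convex and $a\in A$, then $A^\infty=\{v:a+\lambda v\in A\ \forall\lambda>0\}$.

The following hypotheses are in force throughout Sections 2 and 3. For $X=\mathbb R^n$ they are those of FF.

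HYPOTHESIS (H0). Each $P(x)$ is a closed convex cone with $\operatorname{int}P(x)\ne\emptyset$ and $P(x)\neq\mathbb R^m$.

HYPOTHESIS (H1). For all $x,y\in K$:

- $(f_0)$ $F(x,x)\in P(x)\cap(-P(x))$;
- $(f_1)$ if $F(x,y)\notin-\operatorname{int}P(x)$, then $F(y,x)\notin\operatorname{int}P(y)$;
- $(f_2)$ $F(x,\cdot)$ is $P(x)$-convex and weakly $P(x)$-lower semicontinuous;
- $(f_3)$ $\{\xi\in[x,y]:F(\xi,y)\notin-\operatorname{int}P(\xi)\}$ is closed.

The convexity in $(f_2)$ means that

$$tF(x,w)+(1-t)F(x,z)\in F(x,tw+(1-t)z)+P(x) \tag{2.1}$$

for $w,z\in K$ and $t\in[0,1]$. The semicontinuity means that, for each $y\in K$ and each neighborhood $V$ of $F(x,y)$, some weak neighborhood $O$ of $y$ satisfies $F(x,O\cap K)\subset V+P(x)$.

To each $x\in K$ we associate the sets

$$\begin{aligned}
D(x)&=\{y\in K:F(x,y)\in-\operatorname{int}P(x)\},\\
S(x)&=\{y\in K:F(x,y)\in-P(x)\},\\
U(x)&=\{y\in K:F(x,y)\in\operatorname{int}P(x)\}.
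\end{aligned}$$

Thus $S(x)$ is the set of points dominating $x$. For a convex set $C\subset K$, the solution set of the problem restricted to $C$ is

$$E(C)=\{x\in C:D(x)\cap C=\emptyset\}.$$

In particular, $E_W=E(K)$.

PROPOSITION 2.1. *Let $x,y,z,w\in K$.*

(a) *$D(x)$ and $S(x)$ are convex, $D(x)\subset S(x)$, and $x\in S(x)\setminus D(x)$. Moreover, $S(x)$ is weakly closed and $U(x)$ is weakly open in $K$.*

(b) *If $x\in U(y)$, then $y\in D(x)$.*

(c) *If $w\in S(x)$ and $y\in D(x)$, then $]w,y[\,\subset D(x)$.*

(d) *If $y\in D(x)$ and $x\in\,]y,z[$, then $z\in U(x)$.*

(e) *If $w\in S(x)$ and $]w,z[$ meets $U(x)$, then $z\in U(x)$.*

(f) *If $y\in D(x)$, then $y\in D(x')$ for some $x'\in\,]x,y[$.*

*Proof.* Write $P=P(x)$. We have $P+\operatorname{int}P\subset\operatorname{int}P$ and $0\notin\operatorname{int}P$, so $P\cap(-\operatorname{int}P)=\emptyset$. Hence $(f_0)$ gives $x\in S(x)\setminus D(x)$. The convexity assertions and (c) follow from (2.1). The open sets $\operatorname{int}P$ and $\mathbb R^m\setminus(-P)$ are stable under addition of $P$. By $(f_2)$, their preimages under $F(x,\cdot)$ are weakly open in $K$, which completes (a). Part (b) is the contrapositive of $(f_1)$.

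For (d), write $x=ty+(1-t)z$ with $0<t<1$. Then

$$(1-t)F(x,z)\in F(x,x)-tF(x,y)+P\subset P+\operatorname{int}P+P\subset\operatorname{int}P.$$

For (e), let $z'=tw+(1-t)z\in U(x)$ with $0<t<1$. Then

$$(1-t)F(x,z)\in F(x,z')-tF(x,w)+P\subset\operatorname{int}P.$$

Finally, (f) holds because the closed set in $(f_3)$ does not contain $x$. □

The next statement is the usual Minty lemma; compare Remark 3.3 of FF.

LEMMA 2.2. *For every convex $C\subset K$ we have $E(C)=C\setminus\bigcup_{y\in C}U(y)$. In particular, $E(C)$ is weakly closed in $C$.*

*Proof.* Let $x,y\in C$. If $x\in U(y)$, then $y\in D(x)$, so $x\notin E(C)$. Conversely, if $y\in D(x)$, take $x'$ as in Proposition 2.1(f). Then $x'\in C$, and $x\in U(x')$ by Proposition 2.1(d). □

The recession cones of FF are

$$\begin{aligned}
R_0&=\{v\in K^\infty:w+\lambda v\notin U(y)\quad\forall\,y\in K,\ w\in S(y),\ \lambda>0\},\\
R_1&=\{v\in K^\infty:y+\lambda v\notin U(y)\quad\forall\,y\in K,\ \lambda>0\}.
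\end{aligned}$$

We call a sequence $(x_k)$ in $K$ *escaping*, with direction $v$, if

- $\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup v$;
- for each $y\in K$, one has $y\notin D(x_k)$ for all large $k$.

LEMMA 2.3. *We have $0\in R_0=R_1$, and the direction of every escaping sequence belongs to this cone.*

*Proof.* Proposition 2.1(a),(b) give $y\in S(y)\setminus U(y)$, so $0\in R_1$ and $R_0\subset R_1$.

Let $v\in K^\infty\setminus R_0$. Choose $y\in K$, $w\in S(y)$ and $\lambda>0$ with $w+\lambda v\in U(y)$. Consider any $x_k\in K$ and $t_k\to0^+$ with $t_kx_k\rightharpoonup v$. The points $w+\lambda t_k(x_k-w)$ converge weakly to $w+\lambda v$, so for large $k$ they lie in $]w,x_k[\,\cap\,U(y)$. By Proposition 2.1(e), $x_k\in U(y)$ for large $k$.

The choice $x_k=y+kv$, $t_k=1/k$ shows that $v\notin R_1$. Since $x_k\in U(y)$ implies $y\in D(x_k)$, no escaping sequence has direction $v$. □

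Both fixed point arguments of Section 3 rest on the following observation.

LEMMA 2.4. *Let $x=\beta_0z+\sum_{i=1}^p\beta_iy_i$ be a convex combination of points of $K$. Suppose that $x\in U(y_i)$ for every $i\ge1$ with $\beta_i>0$. Then $\beta_0>0$. Moreover, either $\beta_0=1$ and $z=x$, or $z\in U(x)$.*

*Proof.* Assume $\beta_0<1$. By Proposition 2.1(a),(b), the point $y=(1-\beta_0)^{-1}\sum_{i\ge1}\beta_iy_i$ lies in $D(x)$. Since $x\notin D(x)$, we have $\beta_0>0$. Thus $x\in\,]y,z[$, and Proposition 2.1(d) applies. □

Some of our results, though not the main existence theorem, require weak asymptotic compactness of $K$:

(AC) there is no sequence $(x_k)$ in $K$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\rightharpoonup0$.

Every finite-dimensional $K$ satisfies (AC).

LEMMA 2.5. *Under (AC), there is a weakly continuous seminorm $q$ on $X$ such that $\{x\in K:q(x)\le r\}$ is bounded for every $r$.*

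*Proof.* Put $A_k=\{x/\|x\|:x\in K,\ \|x\|\ge k\}$, and suppose that $0$ lies in the weak closure of every $A_k$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set (a form of the Eberlein–Šmulian theorem; see Floret, 1980). Hence each $A_k$ contains a weakly null sequence. All these sequences lie in one separable closed subspace, whose unit ball is weakly metrizable. A diagonal choice then contradicts (AC).

Consequently there are $k$ and $\ell_1,\dots,\ell_s\in X^*$ such that $q=\max_j|\ell_j|$ is at least $1$ on $A_k$. Then $\|x\|\le\max\{k,q(x)\}$ on $K$. □

## 3. Main Existence Results

For $u\in K$, put

$$N(u)=\{x\in K:F(x,u)\in\operatorname{int}P(x)\}=\{x\in K:u\in U(x)\}.$$

Let $Z(u)$ be the weak closure of $N(u)\cup\{u\}$, and let $\Gamma(u)$ be the connected component of $u$ in $Z(u)$ for the weak topology. Proposition 2.1(a),(b) give

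$$\Gamma(u)\subset Z(u)\subset S(u), \tag{3.1}$$

so every point of $\Gamma(u)$ dominates $u$. By Lemma 2.2,

$$u\in E_W\iff N(u)=\emptyset. \tag{3.2}$$

We begin with bounded sets.

THEOREM 3.1. *Assume (H0) and (H1). Let $C\subset K$ be bounded, closed and convex. Then $E(C)\cap\Gamma(u)\ne\emptyset$ for every $u\in C$.*

*Proof.* Suppose that $E(C)\cap\Gamma(u)=\emptyset$. The set $Z(u)\cap C$ is weakly compact. Its component containing $u$ lies in $\Gamma(u)$, and therefore misses the weakly closed set $E(C)$.

In a compact Hausdorff space, the component of a point is the intersection of the open-and-closed sets containing it (Engelking, 1989, Theorem 6.1.23). By compactness, some finite intersection of such sets already misses $E(C)$. We thus obtain disjoint weakly compact sets $A$ and $B$, the second possibly empty, with

$$Z(u)\cap C=A\cup B,\qquad u\in A,\qquad A\cap E(C)=\emptyset.$$

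By Lemma 2.2 and compactness, there are $y_1,\dots,y_p\in C$ such that $A\subset\bigcup_iU(y_i)$.

The polytope $Q=\operatorname{co}\{u,y_1,\dots,y_p\}\subset C$ is covered by the relatively open sets

$$O_0=Q\setminus A,\qquad O_i=(Q\cap U(y_i))\setminus B\quad(1\le i\le p).$$

Let $\beta_0,\dots,\beta_p$ be a continuous partition of unity on $Q$ with $\beta_i=0$ outside $O_i$. Brouwer's theorem gives $x\in Q$ such that

$$x=\beta_0(x)u+\sum_{i=1}^p\beta_i(x)y_i.$$

By Lemma 2.4, $\beta_0(x)>0$, so $x\notin A$. In particular $x\ne u$, and hence $\beta_0(x)<1$. Some $\beta_i(x)$ with $i\ge1$ is then positive, so $x\notin B$. On the other hand, Lemma 2.4 gives $u\in U(x)$. Thus $x\in N(u)\cap C\subset A\cup B$, a contradiction. □

In view of Lemma 2.3, the condition in Theorem 3.10 of FF can be written as follows:

$(*)$ for every escaping sequence $(x_k)$ in $K$, there is $w\in K$ with $\|w\|<\|x_k\|$ and $F(x_k,w)\in-P(x_k)$ for large $k$.

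For a given $u\in K$ we consider the weaker condition

$(*)_u$ for every escaping sequence $(x_k)$ **contained in $\Gamma(u)$**, there are an index $k$ and a point $w\in K$ with $\|w\|<\|x_k\|$ and $F(x_k,w)\in-P(x_k)$.

One need not compute $\Gamma(u)$ to verify $(*)_u$. By (3.1), it suffices to examine the escaping sequences with $F(u,x_k)\in-P(u)$ for all $k$.

The following is our main result.

THEOREM 3.2. *Let $K$ be a non-empty closed convex subset of a reflexive Banach space, and assume (H0) and (H1). Then $E_W$ is weakly closed, and the following hold.*

(a) *If $u\in K$ satisfies $(*)_u$, then $E_W\cap\Gamma(u)\neq\emptyset$. In particular, there is $\bar x\in K$ such that*

$$F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K,\qquad\text{and}\qquad F(u,\bar x)\in-P(u).$$

(b) *The following assertions are equivalent:*

- (i) *$E_W\ne\emptyset$;*
- (ii) *there are $u\in K$ and $r>0$ such that $F(x,u)\notin\operatorname{int}P(x)$ for all $x\in K\setminus K_r$;*
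- (iii) *$(*)_u$ holds for some $u\in K$.*

*Proof.* Weak closedness is contained in Lemma 2.2.

(a) For each integer $k>\|u\|$, Theorem 3.1 provides $x_k\in E(K_k)\cap\Gamma(u)$. Suppose that no $x_k$ belongs to $E_W$, and choose $y_k\in D(x_k)$. We claim that

$$\|w\|\ge k\quad\forall\,w\in S(x_k). \tag{3.3}$$

Indeed, for $w\in S(x_k)$ we have $]w,y_k[\,\subset D(x_k)$ by Proposition 2.1(c). If $\|w\|<k$, this segment meets $K_k$, contrary to $x_k\in E(K_k)$.

Taking $w=x_k$ in (3.3) gives $\|x_k\|=k$. Also, $y\notin D(x_k)$ whenever $y\in K$ and $k\ge\|y\|$. By reflexivity, $x_k/\|x_k\|$ converges weakly along a subsequence. That subsequence is escaping and lies in $\Gamma(u)$. Condition $(*)_u$ now gives an index $k$ and $w\in S(x_k)$ with $\|w\|<k$, contradicting (3.3).

Hence some $x_k$ lies in $E_W\cap\Gamma(u)$. It dominates $u$ by (3.1).

(b) If (i) holds, any $u\in E_W$ satisfies (ii), by (3.2). If (ii) holds, then $N(u)\subset K_r$. Thus $\Gamma(u)$ is bounded and contains no escaping sequence, which gives (iii). Finally, (iii) implies (i) by part (a). □

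For continuous pseudomonotone scalar variational inequalities in $\mathbb R^n$, the equivalence of (i) and (ii) is known; see Theorem 2.3.4 of Facchinei and Pang (2003). For $m=1$ domination adds nothing, since $(f_1)$ then coincides with (1.2).

We say that the problem has the *domination property* if every point of $K$ is dominated by a solution.

COROLLARY 3.3.

(a) *Under (H0), (H1) and $(*)$, the problem has the domination property.*

(b) *Let $(F,P)$ and $(\tilde F,\tilde P)$ both satisfy (H0) and (H1) on $K$. Suppose that $F(x,\cdot)=\tilde F(x,\cdot)$ and $P(x)=\tilde P(x)$ for all $x$ outside a bounded set. Then one problem is solvable if and only if the other is.*

*Proof.* Condition $(*)$ implies $(*)_u$ for every $u$, which gives (a). In (b), assertion (ii) of Theorem 3.2 holds for one problem exactly when it holds for the other. □

Under (AC), solvability can be expressed by an intersection of cones.

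COROLLARY 3.4. *Assume (H0), (H1) and (AC). Then $E_W\ne\emptyset$ if and only if*

$$R_1\cap\Gamma(u)^\infty=\{0\} \tag{3.4}$$

*for some $u\in K$, and every such $u$ is dominated by a solution. Condition (3.4) holds whenever*

$$\{v\in R_1:F(u,u+\lambda v)\in-P(u)\ \ \forall\,\lambda>0\}=\{0\}. \tag{3.5}$$

*Proof.* The direction of an escaping sequence in $\Gamma(u)$ belongs to $R_1\cap\Gamma(u)^\infty$ by Lemma 2.3, and it is non-zero by (AC). Thus (3.4) implies $(*)_u$. Conversely, if $u\in E_W$, then $\Gamma(u)=\{u\}$ and (3.4) holds. Finally, the set in (3.5) is $R_1\cap S(u)^\infty$, which contains $R_1\cap\Gamma(u)^\infty$ by (3.1). □

REMARK 3.5. Suppose that $\{x\in K:F(x,u)\in P(x)\}$ is weakly closed. This is the case if $X=\mathbb R^n$, $P$ is constant and $F(\cdot,u)$ is continuous. The set then contains $Z(u)$, so the solution in Theorem 3.2(a) also satisfies $F(\bar x,u)\in P(\bar x)$. In other words, it satisfies the strong equilibrium inequality at the prescribed point $u$.

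We turn to bounded solution sets. The coercivity condition used in FF is

$$\exists\,r>0\quad\forall\,x\in K\setminus K_r\quad\exists\,y\in K_r:\quad F(x,y)\in-\operatorname{int}P(x). \tag{3.6}$$

THEOREM 3.6. *Assume (H0) and (H1).*

(a) *Condition (3.6) holds if and only if $E_W$ is bounded and the problem has the domination property. In that case every $r>\sup_{x\in E_W}\|x\|$ is admissible in (3.6), and $E(K_r)=E_W$ for every such $r$.*

(b) *If $K$ satisfies (AC), the following assertions are equivalent:*

- (i) *$E_W$ is non-empty and bounded;*
- (ii) *$R_1=\{0\}$;*
- (iii) *condition (3.6) holds.*

*Proof.* (a) Condition (3.6) gives $E_W\subset K_r$. It also gives $(*)_u$ for every $u$: when $\|x_k\|>r$, take $w\in D(x_k)\cap K_r$. The domination property follows from Theorem 3.2(a).

Conversely, suppose that $E_W$ is bounded and the domination property holds. Let $r>\sup_{x\in E_W}\|x\|$. Given $x\in K\setminus E_W$, choose $y\in D(x)$ and $\bar x\in E_W\cap S(x)$. The segment $]\bar x,y[$ lies in $D(x)$ by Proposition 2.1(c), and it meets $K_r$. Hence $D(x)\cap K_r\ne\emptyset$ for every $x\in K\setminus E_W$. This proves both (3.6) and $E(K_r)=E_W$.

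(b) (i) $\Rightarrow$ (ii). Fix $a\in E_W$ and $v\in R_1$. Take $q$ from Lemma 2.5 and $r>\sup_{E_W}q$. The set $\{x\in K:q(x)=r\}$ is weakly compact and disjoint from $E_W$. By Lemma 2.2 it is covered by finitely many sets $U(y_1),\dots,U(y_p)$, with $p=0$ if it is empty. Put

$$C=K\cap\operatorname{span}\{a,v,y_1,\dots,y_p\}.$$

This set is closed, convex and finite-dimensional, and $C+v\subset C$. It is covered by the relatively open sets

$$O_-=\{x\in C:q(x)<r\},\qquad O_+=\{x\in C:q(x)>r\},\qquad O_i=C\cap U(y_i).$$

Take a continuous partition of unity $\beta_-,\beta_+,\beta_1,\dots,\beta_p$ subordinate to this cover, and define $\phi:C\to C$ by

$$\phi(x)=\beta_-(x)(x+v)+\beta_+(x)\,a+\sum_{i=1}^p\beta_i(x)y_i.$$

Since $O_-$ is bounded, so is $\phi(C)$. Brouwer's theorem, applied on the closed convex hull of $\phi(C)$, gives a fixed point $x$.

Suppose that $\beta_+(x)>0$. Then $\beta_-(x)=0$, and Lemma 2.4 with $z=a$ gives $a=x$ or $a\in U(x)$. The first is impossible because $q(a)<r<q(x)$. The second is impossible by Lemma 2.2.

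Therefore $\beta_+(x)=0$. Lemma 2.4 with $z=x+v$ now gives $v=0$ or $x+v\in U(x)$. The latter is excluded by $v\in R_1$, so $v=0$.

(ii) $\Rightarrow$ (iii). If (3.6) fails, then for each $k$ there is $x_k\in K\setminus K_k$ with $D(x_k)\cap K_k=\emptyset$. A subsequence is escaping. Its direction belongs to $R_1$ by Lemma 2.3 and is non-zero by (AC).

(iii) $\Rightarrow$ (i) follows from (a). □

COROLLARY 3.7. *Assume (H0), (H1) and (AC). If $E_W$ is non-empty and bounded, the problem has the domination property. In particular, if $E_W=\{\bar x\}$, then $F(y,\bar x)\in-P(y)$ for all $y\in K$.*

*Proof.* Combine the two parts of Theorem 3.6. □

## 4. The Classical Case

Let $P(x)=\mathbb R^m_+$ and $F=(f_1,\dots,f_m)$. Recall that $h:K\to\mathbb R$ is semi-strictly quasiconvex if $h(y)\ne h(z)$ implies $h<\max\{h(y),h(z)\}$ on $]y,z[$. Following FF, we replace (H1) by the following.

HYPOTHESIS (H2). Conditions $(f_1)$ and $(f_3)$ hold. For all $x\in K$ and all $i$, the function $f_i(x,\cdot)$ is lower semicontinuous and semi-strictly quasiconvex, and $f_i(x,x)=0$.

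Under (H2), Theorem 4.10 of FF gives a sufficient condition for solvability. We obtain a necessary and sufficient one.

THEOREM 4.1. *Let $P(x)=\mathbb R^m_+$. Theorems 3.1, 3.2 and 3.6 and Corollaries 3.3, 3.4 and 3.7 remain true with (H2) in place of (H1). In particular, under (H2), $E_W\ne\emptyset$ if and only if there are $u\in K$ and $r>0$ such that*

$$\min_{1\le i\le m}f_i(x,u)\le0\quad\forall\,x\in K\setminus K_r.$$

*For any such $u$ and $r$, there is a solution $\bar x\in K_r\cup\{u\}$ with $\max_if_i(u,\bar x)\le0$.*

*Proof.* The proofs of the listed results use (H1) only through Proposition 2.1, so it suffices to verify that proposition. Parts (b) and (f) are unchanged.

A lower semicontinuous semi-strictly quasiconvex function is quasiconvex (see Avriel et al., 1988). Its sublevel sets are therefore closed and convex, hence weakly closed. This gives (a).

Put $h=f_i(x,\cdot)$. Then

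$$h(w)\le0,\quad h(y)<0\quad\Longrightarrow\quad h<0\ \text{ on }\ ]w,y[. \tag{4.1}$$

This follows from quasiconvexity if $h(w)<0$, and from semi-strict quasiconvexity if $h(w)=0$. Part (c) is immediate from (4.1). In (d), the inequality $h(z)\le0$ would give $h(x)<0$ by (4.1), whereas $h(x)=0$. In (e), the inequality $h(z)\le0$ would give $h\le0$ on $]w,z[$, so this segment could not meet $U(x)$. In both cases $f_i(x,z)>0$ for every $i$, as required.

The last assertion follows from Theorem 3.2(a), since $\Gamma(u)\subset K_r\cup\{u\}$. □

## 5. Vector Variational Inequalities and Minimization Problems

Let $T(x):X\to\mathbb R^m$ be a continuous linear map for each $x\in K$, and put

$$F(x,y)=T(x)(y-x). \tag{5.1}$$

Conditions $(f_0)$ and $(f_2)$ then hold automatically. The weak and strong polar cones introduced in FF are

$$\begin{aligned}
(T(K))^0_w&=\{v:T(y)v\notin\operatorname{int}P(y)\ \ \forall\,y\in K\},\\
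(T(K))^0_s&=\{v:T(y)v\in-P(y)\ \ \forall\,y\in K\}.
\end{aligned}$$

By definition, $R_1=K^\infty\cap(T(K))^0_w$.

THEOREM 5.1. *Assume (H0) and (AC), and let the function (5.1) satisfy $(f_1)$ and $(f_3)$.*

(a) *Let $u\in K$. If no non-zero $v\in K^\infty\cap(T(K))^0_w$ satisfies $T(u)v\in-P(u)$, then there is $\bar x\in E_W$ with $T(u)(\bar x-u)\in-P(u)$.*

(b) *$E_W$ is non-empty and bounded if and only if $K^\infty\cap(T(K))^0_w=\{0\}$.*

*Proof.* The assumption in (a) is (3.5), so Corollary 3.4 applies. Part (b) follows from Theorem 3.6(b). □

In $\mathbb R^n$, the sufficiency in (b) is contained in Theorem 5.1 of FF. They obtain necessity under (1.2), in their Theorem 5.4.

In the next two examples $K=\mathbb R^n$ and $P=\mathbb R^m_+$. The rows $T_i$ of $T$ are affine and monotone, so (H1) holds. By Gordan's theorem, $x\in E_W$ exactly when $0\in\operatorname{co}\{T_1(x),\dots,T_m(x)\}$. We write $J(x_1,x_2)=(-x_2,x_1)$.

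EXAMPLE 5.2. Condition $(*)$ may fail although $(*)_u$ holds for every $u$. On $\mathbb R^2$, take $T_1(x)=x+Jx$ and $T_2(x)=e_1$. Since

$$\langle T_1(x),u-x\rangle\le\sqrt2\,\|x\|\,\|u\|-\|x\|^2,$$

each $N(u)$ is bounded. Theorem 3.2 therefore gives the domination property.

The sequence $x_k=-ke_1$ is escaping, and every $w\in S(x_k)$ satisfies $w_1\le-k$. Thus $(*)$ fails, and Theorem 3.10 of FF does not apply.

Here $R_1=\{v:v_1\le0\}$. The unsolvable problem $T_1=T_2=e_1$ has the same cone, so no criterion based on $R_1$ alone covers this example.

EXAMPLE 5.3.

(i) The cone $-P(u)$ in Theorem 3.2(a) cannot be replaced by its interior. Take $m=1$ and $T_1=J$ on $\mathbb R^2$. Then $E_W=\{0\}$, so (3.6) holds and hence so does every $(*)_u$. However, $F(u,0)=0$ for all $u$. In this example the vertices of an equilateral triangle centered at $0$ strictly dominate one another in a cycle.

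(ii) Solvability alone does not imply the domination property. On $\mathbb R^2$, take $T_1(x)=e_1+Jx$ and $T_2(x)=e_1-Jx$. Then $E_W=\{(0,s):|s|\ge1\}$. The components of $F(u,x)$ add up to $2(x_1-u_1)$, so no solution dominates a point with $u_1<0$.

(iii) Triviality of $K^\infty\cap(T(K))^0_s$ does not imply solvability. On $\mathbb R^3$, take $T_i(x)=e_i\times x-e_i$ for $i=1,2$. A vector in the strong polar cone must be parallel to both $e_1$ and $e_2$, so that cone is $\{0\}$. A solution would satisfy $\omega\times x=\omega$ for some $\omega\in[e_1,e_2]$. This is impossible because $\omega\ne0$ and $\omega\times x$ is orthogonal to $\omega$.

Finally, let $P$ be constant and $F(x,y)=G(y)-G(x)$, so that $E_W$ is the weakly efficient set of $G$. Then $N(u)$ is the strict lower section $\{x\in K:G(x)\in G(u)-\operatorname{int}P\}$. Theorem 3.2 is thus a counterpart, for equilibrium problems, of the existence theorems based on compact sections (Borwein, 1983; Luc, 1989). Two convex minimization problems with $P=\mathbb R^2_+$ show further limits of our results.

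EXAMPLE 5.4.

(i) Two points cannot in general be dominated by the same solution. For $G(x)=(x^2,(x-1)^2)$ on $\mathbb R$ we have $E_W=[0,1]$, $S(0)=\{0\}$ and $S(1)=\{1\}$.

(ii) Condition (AC) cannot be omitted from Theorem 3.6(b) or Corollary 3.7. On $K=\ell^2$, take

$$g_1(x)=\sum_jj^{-2}x_j^2,\qquad g_2(x)=-\sum_jj^{-1}x_j.$$

By convex separation, a weakly efficient point minimizes $\xi_1g_1+\xi_2g_2$ for some $\xi\in\mathbb R^2_+\setminus\{0\}$. This requires $2\xi_1x_j=\xi_2j$ for all $j$, which forces $\xi_2=0$ and $x=0$. Hence $E_W=\{0\}$. Since $g_2$ decreases along $e_1$, we have $e_1\in R_1$, and $0$ does not dominate $e_1$.

## References

Ansari, Q.H. and Flores-Bazán, F. (2006), Recession methods for generalized vector equilibrium problems, *J. Math. Anal. Appl.* 321: 132–146.

Avriel, M., Diewert, W.E., Schaible, S. and Zang, I. (1988), *Generalized Concavity*, Plenum, New York.

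Bianchi, M., Kassay, G. and Pini, R. (2007), Ekeland's principle for vector equilibrium problems, *Nonlinear Anal.* 66: 1454–1464.

Borwein, J.M. (1983), On the existence of Pareto efficient points, *Math. Oper. Res.* 8: 64–73.

Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177: 283–301.

Daniilidis, A. and Hadjisavvas, N. (1999), Coercivity conditions and variational inequalities, *Math. Programming* 86: 433–438.

Deng, S. (1998), Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization, *J. Optim. Theory Appl.* 96: 123–131.

Engelking, R. (1989), *General Topology*, Heldermann, Berlin.

Facchinei, F. and Pang, J.-S. (2003), *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.

Fan, J.H., Jing, Y. and Zhong, R.Y. (2015), Nonemptiness and boundedness of solution sets for vector variational inequalities via topological method, *J. Global Optim.* 63: 181–193.

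Flores-Bazán, F. (2000), Existence theorems for generalized noncoercive equilibrium problems: the quasiconvex case, *SIAM J. Optim.* 11: 675–690.

Flores-Bazán, F. and Flores-Bazán, F. (2003), Vector equilibrium problems under asymptotic analysis, *J. Global Optim.* 26: 141–166.

Floret, K. (1980), *Weakly Compact Sets*, Lecture Notes in Mathematics 801, Springer, Berlin.

Hieu, V.T. (2018), Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078.

Huang, X.X., Fang, Y.P. and Yang, X.Q. (2014), Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization, *J. Optim. Theory Appl.* 162: 548–558.

Iusem, A. and Lara, F. (2019), Optimality conditions for vector equilibrium problems with applications, *J. Optim. Theory Appl.* 180: 187–206.

Lee, G.M. and Bu, I.J. (2006), On vector equilibrium problem with multifunctions, *Taiwanese J. Math.* 10: 399–407.

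Leray, J. and Schauder, J. (1934), Topologie et équations fonctionnelles, *Ann. Sci. École Norm. Sup.* 51: 45–78.

Luc, D.T. (1989), *Theory of Vector Optimization*, Springer, Berlin.

Zhong, R.Y., Dou, Z. and Fan, J.H. (2015), Degree theory and solution existence of set-valued vector variational inequalities in reflexive Banach spaces, *J. Optim. Theory Appl.* 167: 527–549.

Zhong, R.Y., Huang, N.J. and Cho, Y.J. (2011), Boundedness and nonemptiness of solution sets for set-valued vector equilibrium problems with an application, *J. Inequal. Appl.* 2011: Article ID 936428.
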